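\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\def\E{\mathrm{E}}
\def\En{\mathrm{E}_n}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\V{\mathcal{V}}
\def\X{\mathcal{X}}
\def\g{\mathbf{g}}
\def\wh{\widehat{w}}
\def\Lt{\widetilde{L}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\title{Learning Quasiconvex Losses with Heavy-tailed Distributions\\ in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies risk minimization when each loss is quasiconvex and its Lipschitz constant has only a $p$-th moment. Such losses appear whenever a convex loss is truncated. Their mean need not be quasiconvex, and their empirical averages need not converge uniformly. We determine the sample complexity on the unit ball of every separable normed space, for every $p>1$. Up to logarithmic factors and a constant rescaling of the accuracy $\eps$, it equals
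\[
\frac{1}{\eps^2}\sup_{\eps\le\gamma\le1}\gamma^{2-q}\fat(\gamma)+\frac{\log(1/\delta)}{\eps^{\max(2,q)}},\qquad q=\frac{p}{p-1},
\]
where $\delta$ is the failure probability and $\fat$ is the fat-shattering dimension of \emph{linear} predictors. The upper bound holds on all bounded convex domains, and shows that quasiconvex losses are learnable exactly when $\ell_1$-regression is. It follows from a sample compression theorem for quasiconvex functions, whose proof rests on a new partition lemma for convex sets.
\end{abstract}

\section{Introduction}
Many learning problems ask for a parameter with small expected loss. Let $\W$ be a convex subset of a normed space, and let $z_1,\ldots,z_n$ be independent samples from an unknown distribution $\P$. Given a loss $f(w,z)$, the goal is to find $w\in\W$ whose \emph{risk} $\E[f(w,z)]$ is within $\eps$ of the best possible, with probability $1-\delta$.

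When the data are heavy-tailed, a standard remedy is to truncate the loss before averaging it \cite{Catoni,AC}. Zhang and Zhou \cite{ZZ} did so for $\ell_1$-regression. Under second moment conditions, they bounded the excess risk by a quantity of order
\begin{equation}\label{eqn:zz}
\inf_{\gamma>0}\left\{\gamma+\sqrt{\frac{\log N(\W,\gamma)+\log(1/\delta)}{n}}\right\},
\end{equation}
where $N(\W,\gamma)$ is the covering number of the domain. They observed that truncation turns the objective into a sum of quasiconvex functions, and they proposed extending truncated minimization to other Lipschitz losses.

This leads to a basic question: how many samples are needed when quasiconvexity and a heavy-tailed Lipschitz constant are all that is known about the loss? The usual tools do not answer it. Covering bounds such as (\ref{eqn:zz}) are vacuous on every infinite-dimensional ball. Uniform convergence fails already for convex losses \cite{SSSS}. Gradient methods need a well-behaved risk, whereas a mean of quasiconvex functions can have exponentially many local minima \cite{HLS}. Finally, in a general norm there may be no online algorithm to convert, even for linear losses.

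We answer the question for all norms and all tail indices. The answer depends on the space only through the fat-shattering dimension $\fat(\gamma)$ of linear predictors. Our contributions are the following.
\begin{itemize}
\item We give a truncated minimization procedure that attains the sample complexity displayed in the abstract on every bounded convex domain. Under a second moment condition, it replaces $\log N(\W,\gamma)$ in (\ref{eqn:zz}) by $\fat(\gamma)$, up to logarithmic factors, for all quasiconvex Lipschitz losses.
\item We prove a matching lower bound on the unit ball of \emph{each} normed space. It uses only clipped convex losses.
\item We prove that any point can be replaced by one that is described by about $\fat(\gamma)$ samples and whose losses exceed the original ones by $O(\gamma)$ on average. No smoothness or uniform convexity of the norm is needed.
\item We identify the Banach spaces in which these losses are learnable: they are those whose dual has nontrivial type. In infinite dimension the sample complexity is $\eps^{-(s+q)+o(1)}$, where $s$ depends only on the geometry and $q$ only on the tails.
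\end{itemize}
These results are statistical. Our procedure is not computationally efficient.

\section{Related Work}
We discuss three lines of research, and indicate which of their ideas we use.

\subsection{Learning with Heavy-tailed Losses}
Catoni's truncated mean estimator \cite{Catoni} has been applied to least squares \cite{AC}, to general loss classes \cite{BJL} and to $\ell_1$-regression \cite{ZZ}. Chen et al.~\cite{CJLX} extend the last result to infinite variance. Chinot et al.~\cite{CLL} treat convex Lipschitz losses by median-of-means. These analyses control an empirical process over the hypothesis class. For the losses considered here, uniform convergence in $\R^d$ can require order $d/\eps^2$ samples \cite{Feldman}. Recent work gives sharp high-probability rates for heavy-tailed nonsmooth optimization \cite{Zhang26}, but requires a convex risk.

\subsection{Convex and Quasiconvex Optimization}
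For convex losses on a Hilbert ball, order $\eps^{-\max(2,q)}$ samples suffice at constant confidence \cite{NY}. In other norms, the reach of mirror descent is governed by martingale type \cite{SST}. Empirical risk minimization (ERM) can fail in infinite dimension \cite{SSSS}, and needs $\widetilde\Theta(d/\eps+1/\eps^2)$ samples in Euclidean dimension $d$ \cite{Feldman,CLY}. Our lower bound adapts Feldman's random maximum of linear functions \cite{Feldman}. Our upper bound shares with Carmon et al.~\cite{CLY} the principle that a variable with small mean and one-sided control has small variance.

Hazan et al.~\cite{HLS} analyze stochastic normalized gradient descent when minibatch \emph{averages} are locally quasiconvex. They point out that the case in which only the individual losses are quasiconvex may be hard. That is the case studied here.

\subsection{Shattering and Sample Compression}
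The fat-shattering dimension characterizes the learnability of real-valued predictors \cite{ABCH,BLW}. For linear predictors it is closely tied to Rademacher type \cite{MS}. The link between compression and generalization is due to Littlestone and Warmuth \cite{LW}. General compression schemes are built from the minimax theorem or from boosting \cite{MY,HKS}. They reconstruct a majority or a median of predictors, and their size depends on the shattering dimension of the class being compressed. We must reconstruct a point of $\W$, and our loss class can have infinite shattering dimension. We reconstruct by bagging \cite{Breiman}, whose leave-one-out stability is studied in \cite{SBW}.

\section{Our Results}
We describe the estimator, state the upper and lower bounds, and then evaluate them in specific spaces.

\subsection{Our Formulation}
Let $\X\neq\{0\}$ be a separable real normed space, and let $\|\cdot\|_*$ be the norm of its dual $\X^*$. Fix $p\in(1,\infty]$ and put $q=p/(p-1)$, with $q=1$ when $p=\infty$.

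\begin{ass}\label{ass:1}
The domain $\W$ is a nonempty convex subset of the unit ball of $\X$.
\end{ass}
\begin{ass}\label{ass:2}
For every $z$, the function $f(\cdot,z)$ is quasiconvex on $\W$, that is, its sublevel sets are convex.
\end{ass}
\begin{ass}\label{ass:3}
We have $|f(w,z)-f(w',z)|\le L(z)\|w-w'\|$ for all $w,w'\in\W$, where $\E[L(z)^p]\le1$. For $p=\infty$ the last condition means $L\le1$ almost surely.
\end{ass}
The functions $f(w,\cdot)$ and $L$ are measurable and known to the learner. Fix $w_0\in\W$ and define
\[
R(w)=\E\left[f(w,z)-f(w_0,z)\right].
\]
The centering leaves the excess risk $R(w)-\inf_\W R$ unchanged.

\paragraph{Remark 1} Other radii and moment bounds follow by rescaling. No moment of the loss itself is required. In regression, $L$ is the norm of the input, so the output may be arbitrary. The assumptions cover $\psi\circ\ell$ for every convex Lipschitz loss $\ell$ and every non-decreasing Lipschitz function $\psi$. Examples are truncated multi-output regression and clipped multiclass hinge losses.

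\medskip
Functionals $g_1,\ldots,g_m\in\X^*$ with $\|g_i\|_*\le1$ are \emph{$\gamma$-shattered} if there are $s_1,\ldots,s_m\in\R$ such that, for every $\sigma\in\{\pm1\}^m$, some $w_\sigma\in\W$ satisfies $\sigma_i(g_i(w_\sigma)-s_i)\ge\gamma$ for all $i$. Let $\fat(\gamma)$ be the supremum of such $m$. Shattering implies
\begin{equation}\label{eqn:cube}
\{(g_1(w),\ldots,g_m(w)):w\in\W\}\supseteq(s_1,\ldots,s_m)+[-\gamma,\gamma]^m,
\end{equation}
because the support function of the convex hull of the images of the $w_\sigma$ dominates that of the cube. If $\W$ is symmetric, convexity allows us to take all $s_i=0$.

Our estimator minimizes a truncated empirical risk over a finite set of points built from the sample.

\paragraph{Truncation.} For a target accuracy $\eps\in(0,1/2]$, set $\tau=\eps^{1-q}$ and
\[
h(w,z)=\big(f(w,z)-f(w_0,z)\big)\one\{L(z)\le\tau\},\qquad \Lt(z)=L(z)\one\{L(z)\le\tau\}.
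\]
Write $h_i=h(\cdot,z_i)$ and $L_i=\Lt(z_i)$. Each $h_i$ is quasiconvex and $L_i$-Lipschitz, and vanishes at $w_0$.

\paragraph{Candidates.} Fix an enumerated countable dense set $\W_0\subseteq\W$ that contains $w_0$ and is closed under rational convex combinations. For $A\subseteq\W_0$, convex sets $S_1,\ldots,S_k\subseteq\W$ and $T\subseteq[k]$, let $u(T)$ be the first point of $A\cap\bigcap_{t\in T}S_t$. If there is no such point, let $u(T)=w_0$. Define
\[
\mathrm{Bag}(A;S_1,\ldots,S_k)=2^{-k}\sum_{T\subseteq[k]}u(T)\in\W_0 .
\]
For each level $j\ge1$, put
\[
\gamma_j=2^{-j},\qquad d_j=\fat(c_0\gamma_j),\qquad K_j=\left\lceil C_1(d_j+1)\log^2n\right\rceil,\qquad m_j=(j+1)K_j .
\]
The absolute constants $c_0$ and $C_1$ are specified in Section~\ref{sec:comp}. That section also provides a partition of $\W_0$ into at most $2^{K_j}$ \emph{cells}, which does not depend on the data.

A \emph{code} of level $j$ consists of a cell $A$ and $m_j-1$ pairs $(i,b)$, where $i\in[n]$ and $b$ is an integer with $|b|\le2/\gamma_j$. The pair $(i,b)$ names the convex set
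\[
S(i,b)=\{w\in\W:h_i(w)\le b\gamma_jL_i\}.
\]
We decode by applying $\mathrm{Bag}$ to $A$ and the named sets. The decoded point depends only on the samples whose indices occur in the code. Let $\V_j$ be the set of all points decoded at level $j$.

\paragraph{Estimator.} With $J=\lceil\log_2(1/\eps)\rceil$, we return
\begin{equation}\label{eqn:est}
\wh\in\argmin_{w\in\V_J}\ \frac1n\sum_{i=1}^nh(w,z_i),
\end{equation}
breaking ties by a fixed order on the codes.

\subsection{Theoretical Guarantees}
Throughout, $c$ and $C$ denote positive constants that depend only on $p$. Define
\[
\Phi(\eps,\delta)=\frac{1}{\eps^2}\sup_{\eps\le\gamma\le1}\gamma^{2-q}\fat(\gamma)+\frac{\log(1/\delta)}{\eps^{\max(2,q)}} .
\]

\begin{thm}\label{thm:upper}
Let $0<\eps\le1/2$, $0<\delta\le1/8$ and $n\ge3$, and suppose that $n\ge C\,\Phi(c\eps,\delta)\log^6n$. Under Assumptions~\ref{ass:1}--\ref{ass:3}, with probability at least $1-\delta$, the estimator (\ref{eqn:est}) satisfies
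\[
R(\wh)-\inf_{w\in\W}R(w)\le C\eps .
\]
\end{thm}

\paragraph{Remark 2} For $p=2$, the theorem bounds the excess risk by a constant times
\[
\inf_{\gamma>0}\left\{\gamma+\log^3n\,\sqrt{\frac{\fat(\gamma)+\log(1/\delta)}{n}}\right\}.
\]
The points $w_\sigma$ in the definition of shattering are $2\gamma$ apart, so $\fat(\gamma)\le\log_2N(\W,\gamma/2)$. Up to logarithms, this bound is therefore never worse than (\ref{eqn:zz}). It can tend to zero even when the covering numbers are infinite.

\medskip
The main ingredient is the following deterministic compression theorem. We write $x_+=\max(x,0)$.

\begin{thm}\label{thm:comp}
Let Assumption~\ref{ass:1} hold and let $n\ge\max(3,2^j,d_j)$. Let $h_1,\ldots,h_n$ be any quasiconvex functions on $\W$ such that $h_i$ is $L_i$-Lipschitz and $h_i(w_0)=0$. For every $w\in\W_0$ there is $v\in\V_j$ with
\[
\sum_{i=1}^n\big(h_i(v)-h_i(w)\big)_+\le41\gamma_j\sum_{i=1}^nL_i .
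\]
Each code of level $j$ names $O((d_j+1)\log^3n)$ functions, and the logarithm of the number of codes is $O((d_j+1)\log^4n)$.
\end{thm}

\paragraph{Remark 3} The approximation has to be one-sided. A two-sided version would imply uniform convergence on a Hilbert ball, which is false \cite{SSSS}. However, if $w$ nearly minimizes $\sum_ih_i$, then $v$ cannot be much better than $w$ in total, and the approximation becomes two-sided. This allows us to chain through the sets $\V_j$.

\medskip
Let $n_*(\eps,\delta)$ be the least $n$ for which some learner, possibly randomized, returns a point of $\W$ with excess risk at most $\eps$ with probability at least $1-\delta$, for all losses and distributions satisfying Assumptions~\ref{ass:2} and \ref{ass:3}. The learner sees the entire functions $f(\cdot,z_i)$ and has unlimited computation.

\begin{thm}\label{thm:lower}
Let $\W$ be the unit ball of $\X$, $0<\eps\le c$ and $0<\delta\le1/8$. Then $n_*(\eps,\delta)\ge c\,\Phi(C\eps,\delta)$. This holds even if every loss is the minimum of a convex function and a constant.
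\end{thm}

Combining this with Theorem~\ref{thm:upper}, applied at accuracy $\eps/C$, gives our characterization.

\begin{cor}\label{cor:main}
On the unit ball of every separable normed space, for $0<\eps\le c$ and $0<\delta\le1/8$,
\[
c\,\Phi(C\eps,\delta)\le n_*(\eps,\delta)\le C\,\Phi(c\eps,\delta)\log^6\Phi(c\eps,\delta).
\]
\end{cor}

On general domains we obtain a qualitative equivalence. A problem is \emph{learnable} if its sample complexity is finite for all $\eps$ and $\delta$.

\begin{cor}\label{cor:equiv}
Under Assumption~\ref{ass:1}, the following are equivalent for every $p>1$.
\begin{enumerate}
\item[(a)] The losses satisfying Assumptions~\ref{ass:2} and \ref{ass:3} are learnable on $\W$.
\item[(b)] $\ell_1$-regression, with loss $|y-g(w)|$ and inputs $\|g\|_*\le1$, is learnable on $\W$.
\item[(c)] $\fat(\gamma)<\infty$ for every $\gamma>0$.
\end{enumerate}
\end{cor}

\subsection{Specific Spaces}
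The space $\X^*$ has \emph{type} $t\in[1,2]$ if there is a constant $B$ such that $\E\|\sum_i\sigma_ig_i\|_*\le B(\sum_i\|g_i\|_*^t)^{1/t}$ for all finite sequences $(g_i)$. Here the $\sigma_i$ are independent uniform signs.

\begin{cor}\label{cor:spaces}
Let $\W$ be the unit ball of $\X$, let $\delta=1/8$ and let $\eps\le c$.
\begin{enumerate}
\item[(a)] Let $\X$ be an infinite-dimensional separable Banach space, and let $t$ be the supremum of the types of $\X^*$. If $t=1$, the problem is not learnable. If $t>1$ and $s=t/(t-1)$, then $n_*=\eps^{-(s+q)+o(1)}$ as $\eps\to0$.
\item[(b)] Let $\X=\ell_r^d$. For $r<\infty$, put $s=\max(r,2)$ and $\kappa=\min(d^{1/s},1/\eps)$. Up to constants depending on $p,r$ and powers of $\log(d/\eps)$, the value of $n_*$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $1<p\le2$ & $2\le p\le\infty$\\
\midrule
$1\le r<\infty$ & $\kappa^s/\eps^q$ & $\kappa^{s+q-2}/\eps^2$\\
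$r=\infty$ & $d/\eps^q$ & $d/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{enumerate}
\end{cor}

\paragraph{Remark 4} For convex losses on a Hilbert ball, moments beyond the second do not improve the rate. Part (a) shows that for quasiconvex losses every additional moment improves the exponent, in every infinite-dimensional space where learning is possible. Part (a) also applies to James's nonreflexive spaces of type $2$ \cite{James}, whose duals have nontrivial type. These spaces are not superreflexive, so even linear losses force linear regret \cite{SST}. Hence Theorem~\ref{thm:upper} cannot be obtained by converting a worst-case regret bound.

\section{Analysis}
We first deduce Theorem~\ref{thm:upper} from Theorem~\ref{thm:comp}, then prove Theorem~\ref{thm:comp}, and then turn to the lower bound. The notation $a\lesssim b$ hides a factor depending only on $p$, and $\En$ denotes the empirical mean. Note that $(p-1)(q-1)=1$ for finite $p$.

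\subsection{Proof of Theorem~\ref{thm:upper}}
Take $c=c_0/2$, and write $\Phi=\Phi(c\eps,\delta)$ and $\lambda=\log n$. Since $\eps/2<\gamma_J\le\eps$, the definition of $\Phi$ gives, for $1\le j\le J$,
\begin{equation}\label{eqn:budget}
d_j\lesssim\Phi\eps^2\gamma_j^{q-2},\qquad d_j\le d_J\lesssim\Phi\eps^q,\qquad 2\le\log(1/\delta)\le\Phi\eps^{\max(2,q)} .
\end{equation}
For large $C$ we thus have $n\ge\max(2^J,d_J)$. So Theorem~\ref{thm:comp} applies at all levels $j\le J$, and $J\lesssim\lambda$.

\paragraph{Truncation.} For every $w\in\W$,
\begin{equation}\label{eqn:bias}
|\E h(w,z)-R(w)|\le2\E[L\one\{L>\tau\}]\le2\eps,\qquad \E\Lt^2\le\eps^{\min(0,2-q)} .
\end{equation}
The first bound uses $\tau^{1-p}=\eps$, and is trivial for $p=\infty$. The second uses $\E L^2\le1$ when $p\ge2$, and $\E\Lt^2\le\tau^{2-p}=\eps^{2-q}$ when $p<2$.

\paragraph{Concentration.} Bernstein's inequality states that if $|Y|\le b$, then with probability at least $1-e^{-t}$,
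\begin{equation}\label{eqn:bern}
\E Y-\En Y\le\sqrt{2t\,\E Y^2/n}+2bt/n .
\end{equation}
When $Y\ge0$, we have $\E Y^2\le b\,\E Y$, so (\ref{eqn:bern}) implies $\E Y\le2\En Y+6bt/n$.

Fix $w_*\in\W$ with $R(w_*)\le\inf_\W R+\eps$. Apply (\ref{eqn:bern}) to $-\Lt$ and to $-h(w_*,\cdot)$, with $t=\log(4/\delta)$. By (\ref{eqn:budget}) and (\ref{eqn:bias}), with probability at least $1-\delta/2$,
\begin{equation}\label{eqn:fixed}
\En\Lt\le2,\qquad \En h(w_*,z)\le\E h(w_*,z)+\eps .
\end{equation}

Let $N_j$ be the number of codes of level $j$. At level $0$ we use $\gamma_0=1$ and a single code, which names no sample and decodes to $w_0$. Put $t_j=\log(4JN_{j-1}N_j/\delta)$. By Theorem~\ref{thm:comp} and (\ref{eqn:budget}),
\begin{equation}\label{eqn:tj}
t_j+m_j\lesssim\lambda^4\big(d_j+\log(1/\delta)\big)\lesssim\lambda^4\Phi\eps^q,\qquad \frac{\tau(t_j+m_j)}{n}\lesssim\frac{\eps}{\lambda^2}.
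\end{equation}

Fix a code of level $j-1$ and a code of level $j$. Let $v$ and $v'$ be their decoded points, and put $\Delta(z)=h(v',z)-h(v,z)$. Then $|\Delta|\le2\Lt\le2\tau$. Below, $\E$ averages over a fresh $z$ with $\Delta$ held fixed.

The function $\Delta$ depends on at most $2m_j$ samples, whose indices are fixed by the codes. Replace those samples by independent copies. The resulting sample is i.i.d.\ and independent of $\Delta$, and the empirical means of $\Delta$ and $|\Delta|$ change by at most $8\tau m_j/n$. We apply (\ref{eqn:bern}) to $\Delta$ and $|\Delta|$ on this sample with $t=t_j$, use (\ref{eqn:tj}), and take a union bound. With probability at least $1-\delta/2$, for all $j\le J$ and all such pairs of codes,
\begin{equation}\label{eqn:pairs}
\E\Delta-\En\Delta\lesssim\sqrt{\frac{t_j\E\Delta^2}{n}}+\frac{\eps}{\lambda^2},\qquad \E|\Delta|\lesssim\En|\Delta|+\eps .
\end{equation}
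From now on, assume that (\ref{eqn:fixed}) and (\ref{eqn:pairs}) hold.

\paragraph{Chaining.} Theorem~\ref{thm:comp} at level $J$, the definition of $\wh$ and the density of $\W_0$ give
\begin{equation}\label{eqn:opt}
\En h(\wh,z)\le\inf_{w\in\W}\En h(w,z)+82\gamma_J .
\end{equation}
Let $v_0=w_0$ and $v_J=\wh$. For $0<j<J$, let $v_j\in\V_j$ be the point that Theorem~\ref{thm:comp} gives for $w=\wh$. From $|x|=2x_+-x$ and (\ref{eqn:opt}),
\[
\En|h(v_j,z)-h(\wh,z)|\le164\gamma_j+82\gamma_J\le246\gamma_j .
\]
The final bound holds trivially for $j=0$ and $j=J$ as well. Therefore the increments $\Delta_j=h(v_j,\cdot)-h(v_{j-1},\cdot)$ satisfy $\En|\Delta_j|\lesssim\gamma_j$, and (\ref{eqn:pairs}) yields $\E|\Delta_j|\lesssim\gamma_j$.

We claim that $t_j\E\Delta_j^2\lesssim\lambda^4\Phi\eps^2$. If $p\ge2$, then
\[
\E\Delta_j^2\le2\gamma_j^{1-q}\,\E|\Delta_j|+4\E\big[L^2\one\{L>\gamma_j^{1-q}\}\big]\lesssim\gamma_j^{2-q},
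\]
and the claim follows from (\ref{eqn:budget}) and the first inequality in (\ref{eqn:tj}). If $p<2$, then $\E\Delta_j^2\le4\eps^{2-q}$ by (\ref{eqn:bias}), and $t_j\lesssim\lambda^4\Phi\eps^q$ by (\ref{eqn:tj}).

By the claim, (\ref{eqn:pairs}) gives $\E\Delta_j-\En\Delta_j\lesssim\eps/\lambda$. Summing over $j$ and using $h(w_0,\cdot)=0$, we get
\[
\E h(\wh,z)-\En h(\wh,z)\lesssim\eps .
\]
By (\ref{eqn:opt}) and (\ref{eqn:fixed}), we also have $\En h(\wh,z)\le\E h(w_*,z)+83\eps$. The theorem follows from (\ref{eqn:bias}).

\subsection{Proof of Theorem~\ref{thm:comp}}\label{sec:comp}
An \emph{$m$-tuple} is a list $\g=(g_1,\ldots,g_m)$ of functionals of norm at most one. It defines the seminorm $\|x\|_\g=\max_i|g_i(x)|$. For a nonempty $A\subseteq\W$, let $H(A,s,m)$ be the base-$2$ logarithm of the largest number of points of $A$ that are pairwise more than $s$ apart in $\|\cdot\|_\g$, maximized over all $m$-tuples $\g$. This quantity is non-decreasing in $m$. For each $\g$, a maximal separated set is an $s$-net of $A$ with at most $2^{H(A,s,m)}$ points.

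We use the entropy bound of Alon et al.~\cite{ABCH}, applied to the $[-1,1]$-valued functions $g\mapsto g(w)$. There are absolute constants $C_0>0$ and $c_0\in(0,1/2]$ such that
\begin{equation}\label{eqn:abch}
H(\W,s,m)\le C_0\fat(c_0s)\log^2(2m/s),\qquad 0<s\le1,\ m\ge1 .
\end{equation}

The proof has two steps. The first lemma splits the domain into cells whose entropy decays at least inversely with the scale. The domain itself need not have this property. For example, the entropy of a $d$-dimensional cube is about $d$ at all scales.

\begin{lemma}\label{lem:part}
Let $\gamma=2^{-j}$, and let $K,m$ be positive integers such that
\begin{equation}\label{eqn:self}
H(\W,\gamma,8Km/\gamma^4)<K-1 .
\end{equation}
Then $\W_0$ has a partition into at most $2^K$ cells such that every cell $A$ satisfies
\begin{equation}\label{eqn:regular}
H(A,5\gamma k,m)\le K/k\qquad\text{for all integers }k\ge1 .
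\end{equation}
\end{lemma}

The second lemma shows that, inside such a cell, about $K$ convex constraints predict a further one to accuracy $O(\gamma)$. Without (\ref{eqn:regular}), the same argument would need about $K/\gamma$ constraints.

\begin{lemma}\label{lem:bag}
Let $\gamma=2^{-j}$ and $m=(j+1)K$, and let $A\subseteq\W_0$ satisfy (\ref{eqn:regular}). Let $S_1,\ldots,S_m\subseteq\W$ be convex sets with a common point in $A$, and put $v^{(t)}=\mathrm{Bag}(A;(S_{t'})_{t'\ne t})$. Then
\[
\frac1m\sum_{t=1}^m\dist(v^{(t)},S_t)\le40\gamma .
\]
\end{lemma}

Write $\gamma=\gamma_j$, $K=K_j$ and $m=m_j$. We first check (\ref{eqn:self}). For $C_1\ge1$, the assumption on $n$ gives $K\le3C_1n^2$ and $j+1\le1/\gamma\le n$. So (\ref{eqn:abch}) bounds the left side of (\ref{eqn:self}) by $C_0d_j\log^2(144C_1^2n^{10})$. This is less than $K-1$ when $C_1$ is a large enough absolute constant. The cells of level $j$ are those of Lemma~\ref{lem:part}. There are at most $2^K(n(4/\gamma+1))^{m}$ codes, which gives the stated sizes.

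Now let $w\in\W_0$, and let $A$ be its cell. Functions with $L_i=0$ vanish identically and can be ignored. If all $L_i$ are zero, there is nothing to prove. For the other indices, put $b_i=\lceil h_i(w)/(\gamma L_i)\rceil$ and $S_i=S(i,b_i)$. Then $|b_i|\le2/\gamma$, the convex set $S_i$ contains $w$, and $h_i\le h_i(w)+\gamma L_i$ on $S_i$. Hence, for all $v\in\W$,
\begin{equation}\label{eqn:lossdist}
\big(h_i(v)-h_i(w)\big)_+\le L_i\big(\gamma+\dist(v,S_i)\big).
\end{equation}

Draw $i_1,\ldots,i_m$ independently, with probabilities proportional to $L_i$. Let $v=\mathrm{Bag}(A;S_{i_1},\ldots,S_{i_{m-1}})$, which belongs to $\V_j$. Lemma~\ref{lem:bag} and exchangeability give $\E\dist(v,S_{i_m})\le40\gamma$. Since $i_m$ is independent of $v$, some choice of $i_1,\ldots,i_{m-1}$ satisfies
\[
\sum_iL_i\dist(v,S_i)\le40\gamma\sum_iL_i .
\]
Summing (\ref{eqn:lossdist}) over $i$ finishes the proof.

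\subsection{Proof of Lemma~\ref{lem:part}}
For an integer $k\ge1$, a \emph{$k$-system} $a$ is a list $x_{a,1},\ldots,x_{a,N}$ of $N=\lceil2^{K/k}\rceil$ points of $\W_0$ that are pairwise more than $5\gamma k$ apart for some $m$-tuple. For each system we fix one such tuple, and write $\|\cdot\|_a$ for its seminorm. Since $N\ge2$ and $\W$ has diameter at most $2$, systems exist only for $k<1/\gamma$.

A set that contains no system satisfies (\ref{eqn:regular}). So it suffices to color $\W_0$ with $2^K$ colors so that no system is monochromatic. Systems are finite and $\W_0$ is countable. By K\H{o}nig's lemma, it is enough to color an arbitrary finite set $F\subseteq\W_0$. Below we consider only the finitely many systems contained in $F$, and we may assume that there is at least one.

For systems $a$ and $b$, let $\mu(a,b)$ be the fraction of indices $l$ such that
\[
\|x_{a,l}-x_{a,1}\|_b>2\gamma .
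\]
This measures how much the functionals of $b$ vary on the points of $a$.

\paragraph{Step 1: independent systems interact.} We claim that every distribution $\pi$ on $k$-systems satisfies
\begin{equation}\label{eqn:interact}
\E_{a,b\sim\pi}[\mu(a,b)]>\frac1{2k^2},
\end{equation}
where $a$ and $b$ are independent. Suppose not. Draw $a_1,\ldots,a_k$ from $\pi$ and $l_1,\ldots,l_k$ uniformly from $[N]$, all independently. By a union bound, with probability at least $1/2$,
\begin{equation}\label{eqn:good}
\|x_{a_i,l_i}-x_{a_i,1}\|_{a_{i'}}\le2\gamma\qquad\text{for all }i\ne i' .
\end{equation}
So we can fix $a_1,\ldots,a_k$ such that at least $N^k/2\ge2^{K-1}$ vectors $l=(l_1,\ldots,l_k)$ satisfy (\ref{eqn:good}). For each of them put
\[
y_l=\frac1k\sum_{i=1}^kx_{a_i,l_i},
\]
which lies in $\W$ by convexity. If two such vectors $l,l'$ differ in coordinate $i$, then
\[
\|y_l-y_{l'}\|_{a_i}>\frac{5\gamma k-4\gamma(k-1)}{k}>\gamma .
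\]
Concatenating the $k$ tuples shows that $H(\W,\gamma,km)\ge K-1$. This contradicts (\ref{eqn:self}) and proves (\ref{eqn:interact}).

\paragraph{Step 2: one distribution detects every system.} Let $\beta=\gamma^4/4$. Any distribution $\pi$ on all the systems gives mass at least $\gamma$ to the $k$-systems for some $k<1/\gamma$. Since $\mu\ge0$, (\ref{eqn:interact}) implies
\[
\max_b\E_{a\sim\pi}[\mu(a,b)]\ge\E_{a,b\sim\pi}[\mu(a,b)]\ge\gamma^2\cdot\frac{\gamma^2}{2}=2\beta .
\]
By the minimax theorem for finite games, there is a distribution $\pi_*$ such that
\begin{equation}\label{eqn:detect}
\E_{b\sim\pi_*}[\mu(a,b)]\ge2\beta\qquad\text{for every system }a .
\end{equation}

\paragraph{Step 3: the coloring.} Call $x,x'\in F$ \emph{far} if $\Pr_{b\sim\pi_*}\{\|x-x'\|_b>\gamma\}\ge\beta$. We bound the number of pairwise far points by random sampling, as in Dudley \cite{Dudley}. Suppose there are $2^K$ of them, and draw $2K/\beta=8K/\gamma^4$ independent systems from $\pi_*$. A given pair is within $\gamma$ in all the sampled seminorms with probability at most $e^{-2K}$. Since $4^Ke^{-2K}<1$, some draw separates all pairs. Then $H(\W,\gamma,8Km/\gamma^4)\ge K$, contrary to (\ref{eqn:self}).

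Take a maximal set of pairwise far points of $F$ as centers. There are fewer than $2^K$ of them. Color each point of $F$ by a center from which it is not far. If $x$ and $x'$ have the same color, the triangle inequality gives
\[
\Pr_{b\sim\pi_*}\{\|x-x'\|_b>2\gamma\}<2\beta .
\]
A monochromatic system would therefore violate (\ref{eqn:detect}).

\subsection{Proof of Lemma~\ref{lem:bag}}
Let $T$ be a uniformly random subset of $[m]$, and let $u(T)$ be the first point of $A\cap\bigcap_{t\in T}S_t$. This point exists by assumption, and $v^{(t)}=\E[u(T)\mid t\notin T]$.

By the Hahn--Banach theorem there are functionals $g_t$ with $\|g_t\|_*\le1$ such that
\[
\dist(v^{(t)},S_t)=g_t(v^{(t)})-s_t,\qquad\text{where } s_t=\sup_{x\in S_t}g_t(x).
\]
We take $g_t=0$ if the distance is zero. These functionals do not depend on $T$. Put $e_t(T)=g_t(u(T))-s_t$. Then $e_t(T)\le2$ always, $e_t(T)\le0$ when $t\in T$, and
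\begin{equation}\label{eqn:loo}
\dist(v^{(t)},S_t)=\E[e_t(T)\mid t\notin T]\le2\E[e_t(T)_+].
\end{equation}

For $k\ge1$, let $Z_k$ be the number of indices $t$ with $e_t(T)>10\gamma k$. By (\ref{eqn:regular}), the set $A$ has a $5\gamma k$-net $Y$ in $\|\cdot\|_\g$ with $|Y|\le2^{K/k}$, where $\g=(g_1,\ldots,g_m)$. For $y\in Y$, define
\[
I(y)=\{t:g_t(y)-s_t>5\gamma k\}.
\]
Suppose $y$ is within $5\gamma k$ of $u(T)$. Then $I(y)$ is disjoint from $T$, and it contains every index counted by $Z_k$. Consequently,
\[
\E\big[2^{Z_k}\big]\le\sum_{y\in Y}2^{|I(y)|}\Pr\{I(y)\cap T=\emptyset\}=|Y|,
\]
and Jensen's inequality gives $\E Z_k\le K/k$.

Every $x\le2$ satisfies $x_+\le10\gamma\big(1+\sum_{k=1}^{1/\gamma}\one\{x>10\gamma k\}\big)$. Summing (\ref{eqn:loo}) over $t$, we conclude that
\[
\sum_{t=1}^m\dist(v^{(t)},S_t)\le20\gamma\left(m+\sum_{k=1}^{2^j}\frac Kk\right)\le20\gamma\big(m+(j+1)K\big)=40\gamma m .
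\]

\subsection{Proof of Theorem~\ref{thm:lower}}
Suppose that a learner succeeds with $n$ samples. All losses below are bounded on $\W$, so we work with uncentered risks.

\paragraph{The confidence term.} Choose a functional $g$ of norm one with $g(\W)=[-1,1]$, and consider losses $\xi g(w)$ with $\E\xi=\pm2\eps$. A point with excess risk at most $\eps$ reveals the sign of $\E\xi$.

First let $\xi\in\{\pm1\}$. The two distributions have Kullback--Leibler divergence $O(\eps^2)$, so the Bretagnolle--Huber inequality gives $n\gtrsim\log(1/\delta)/\eps^2$. Next let $\xi=\pm(2\eps)^{1-q}$, with a fixed sign, with probability $(2\eps)^q$, and let $\xi=0$ otherwise. Assumption~\ref{ass:3} holds. The all-zero sample must have probability at most $2\delta$, so $n\gtrsim\log(1/\delta)/\eps^q$.

It remains to show that
\begin{equation}\label{eqn:goal}
n\gtrsim M\gamma^{2-q}/\eps^2
\end{equation}
for all $\gamma\in[C\eps,1]$ and all integers $M\le\fat(\gamma)$. If $M$ is below an absolute constant, the bounds just proved imply (\ref{eqn:goal}). So we assume that $M$ is large.

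\paragraph{A configuration with two scales.} We construct points that are the vertices of a cube of side about $\gamma$ as seen by one family of functionals, and are a constant distance apart as seen by another. We use Milman's quotient of subspace theorem \cite{Milman} in the following form. There is an absolute constant $\rho\in(0,1]$ such that every $m$-dimensional normed space has a subspace $F$ and a linear map $Q:F\to\ell_2^k$, with $m/2\le k\le m$ and $\|Q\|\le1$, for which the image of the unit ball of $F$ contains the Euclidean ball of radius $\rho$.

Take $M$ functionals that are $\gamma$-shattered. By (\ref{eqn:cube}) they are linearly independent. Hence the common kernel of the first $m=\lfloor M/2\rfloor$ of them contains an $m$-dimensional subspace. Apply Milman's theorem to this subspace, obtaining $F$, $Q$ and $k$. Let $\Lambda:\X\to\R^k$ consist of the first $k$ functionals. Then $\Lambda$ vanishes on $F$, and $\Lambda(\W)\supseteq[-\gamma,\gamma]^k$.

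By the Gilbert--Varshamov bound, there is $U\subseteq\{\pm1\}^k$ with $|U|\ge e^{k/8}$ and $\langle u,u'\rangle\le k/2$ for distinct $u,u'\in U$. For each $u\in U$, choose $x_u\in F\cap\W$ with $Qx_u=\rho u/\sqrt k$, and $y_u\in\W$ with $\Lambda y_u=\gamma u$. Extend $x\mapsto\langle Qx,u\rangle/\sqrt k$ from $F$ to a functional $\phi_u$ on $\X$ of norm at most one. Define
\[
w_u=\frac12x_u+\frac{\rho}{16}y_u\in\W,\qquad a=\frac{\rho\gamma}{16},\qquad r=\frac\rho8 .
\]
For distinct $u,u'\in U$ we have $\phi_u(x_u-x_{u'})\ge\rho/2$, and therefore
\begin{equation}\label{eqn:config}
\Lambda w_u=au,\qquad r\le\phi_u(w_u-w_{u'})\le2 .
\end{equation}

Let $V$ be the convex hull of the points $w_u$, and define the convex $1$-Lipschitz functions
\[
b_u(w)=\big(\phi_u(w-w_u)+r/2\big)_+ .
\]
For a convex combination $w=\sum_u\lambda_uw_u$, (\ref{eqn:config}) gives
\begin{equation}\label{eqn:bump}
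r/2-2(1-\lambda_u)\le b_u(w)\le r(\lambda_u-1/2)_+ .
\end{equation}
In particular, at most one $b_u$ is positive at each point of $V$.

\paragraph{The distributions.} Put $\eta=a/32$, $\pi=(4\eta)^q/4$ and $B=(4\eta)^{1-q}$. Then $\pi\le1/4$, $\pi B=\eta$, and $\pi B^p=1/4$ for finite $p$. For $p=\infty$ we have $B=1$. Under $\P_0$, the loss is
\begin{itemize}
\item $\dist(w,V)$, with probability $1/2$;
\item $\min\{0,\sigma(\Lambda w)_i\}$, with probability $1/4$, where $i\in[k]$ and $\sigma\in\{\pm1\}$ are uniform;
\item $B\max_{u\in S}b_u(w)$, with probability $\pi$, where $S$ contains each $u\in U$ independently with probability $1/2$, and an empty maximum is zero;
\item zero otherwise.
\end{itemize}
The distribution $\P_u$ is the same, except that $u$ belongs to $S$ with probability $(1-\theta)/2$, where $\theta=8\eps/(\eta r)$. Since $\gamma\ge C\eps$, we have $\theta\le1$ for large $C$. All these distributions satisfy Assumptions~\ref{ass:2} and \ref{ass:3}. On $\W$, each loss is the minimum of a convex function and a constant. Let $R_0$ and $R_u$ denote the risks.

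\paragraph{Near-minimizers identify $u$.} Let $w=\sum_u\lambda_uw_u\in V$, $x=\sum_u\lambda_uu$ and $\lambda_*=\max_u\lambda_u$. The choice of $U$ gives $\|x\|_2^2/k\le(1+\lambda_*)/2$. Since $1-|x_i|\ge(1-x_i^2)/2$, we get $\|x\|_1/k\le1-(1-\lambda_*)/4$. Together with (\ref{eqn:bump}), this yields
\[
R_0(w)=-\frac{a\|x\|_1}{8k}+\frac\eta2\sum_ub_u(w)\ge-\frac a8+\frac a{32}(1-\lambda_*)+\frac{\eta r}{4}-\eta(1-\lambda_*)=-\frac a8+\frac{\eta r}4 .
\]
Equality holds at every $w_u$, so all these points minimize $R_0$ on $V$.

On $V$ we have $R_u=R_0-\eta\theta b_u/2$, and $\eta\theta b_u(w_u)/2=2\eps$. Hence a point of $V$ with excess risk at most $\eps$ under $\P_u$ must have $b_u>0$.

Now consider any $w\in\W$. The second and third kinds of losses contribute a function with Lipschitz constant at most $1/4+\eta\le1/2$ to each risk. So replacing $w$ by a nearest point of $V$ increases none of the $R_u$. At most one $b_u$ is positive at that point. It follows that the sets of $\eps$-minimizers of the risks $R_u$ in $\W$ are pairwise disjoint.

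The learner thus identifies a uniformly random $u\in U$ with probability at least $7/8$. Since $\mathrm{KL}(\P_u\|\P_0)\le\pi\theta^2$, Fano's inequality gives
\[
n\pi\theta^2+\log2\ge\frac78\log|U|\ge\frac{7k}{64}.
\]
Finally, $k\ge\lfloor M/2\rfloor/2$, $\pi\le\gamma^q$ and $\theta\lesssim\eps/\gamma$. This proves (\ref{eqn:goal}).

\subsection{Proof of Corollary~\ref{cor:equiv}}
Theorem~\ref{thm:upper} shows that (c) implies (a), and (b) is a special case of (a). The remaining implication is classical \cite{BLW}, and we recall the argument.

Suppose $\fat(\gamma)=\infty$. Given $n$, take $2n$ functionals that are $\gamma$-shattered, and a uniform $\sigma\in\{\pm1\}^{2n}$. Let the data be $(g_i,s_i+\gamma\sigma_i)$ with $i$ uniform. By (\ref{eqn:cube}), the optimal risk is zero. At least $n$ signs are unseen. Conditionally on the sample and the output, each of them independently causes a loss of at least $\gamma$ with probability at least $1/2$. So the risk is at least $\gamma/4$ with probability at least $1/2$, and (b) fails.

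\subsection{Proof of Corollary~\ref{cor:spaces}}
We estimate $\fat(\gamma)$ and substitute into Corollary~\ref{cor:main}. If $g_1,\ldots,g_m$ are $\gamma$-shattered, summing the defining inequalities and averaging over $\sigma$ gives
\begin{equation}\label{eqn:type}
\gamma m\le\E\Big\|\sum_i\sigma_ig_i\Big\|_* .
\end{equation}

(a) If $t>1$, applying (\ref{eqn:type}) with each type below $t$ gives $\fat(\gamma)\le\gamma^{-s+o(1)}$. Conversely, the Maurey--Pisier theorem \cite{MP} states that $\X^*$ contains $2$-isomorphic copies of $\ell_t^m$ for all $m$. Thus there are $g_1,\ldots,g_m$ of norm at most one with
\[
\Big\|\sum_i\alpha_ig_i\Big\|_*\ge\frac12\|\alpha\|_t\ge\frac12m^{-1/s}\|\alpha\|_1\qquad\text{for all }\alpha\in\R^m,
\]
where $1/s=0$ if $t=1$. By separation, the image of $\W$ under $(g_1,\ldots,g_m)$ contains the centered cube of half-side $m^{-1/s}/4$. Hence $\fat(1/4)=\infty$ if $t=1$, and $\fat(\gamma)\ge\lfloor(4\gamma)^{-s}\rfloor$ otherwise. In the second case $s\ge2$, so $\Phi(\eps,1/8)=\eps^{-(s+q)+o(1)}$.

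(b) By (\ref{eqn:cube}), we always have $\fat(\gamma)\le d$. For $r=\infty$, the coordinate functionals give $\fat(\gamma)=d$ for $\gamma\le1$. For $2\le r<\infty$, the dual has type $r/(r-1)$ with constant one. Then (\ref{eqn:type}) and the coordinate functionals give $\fat(\gamma)=\min(d,\lfloor\gamma^{-r}\rfloor)$.

For $1\le r\le2$, the dual has type $2$ with constant $O(\sqrt{\log2d})$, so $\fat(\gamma)=O(\gamma^{-2}\log2d)$. Conversely, let $m\le\min(d,\gamma^{-2})$ be a power of two, and let $G$ be an $m\times m$ Hadamard matrix. The rows of $m^{1/r-1}G$ have dual norm one. This matrix maps $w_\sigma=\gamma m^{-1/r}G^\top\sigma$ to $\gamma\sigma$, and $\|w_\sigma\|_r\le\gamma\sqrt m\le1$. So $\fat(\gamma)\ge\min(d,\gamma^{-2})/2$.

For finite $r$, it remains to maximize $\gamma^{2-q}\min(d,\gamma^{-s})$ over $\gamma\in[\eps,1]$. The maximum is attained at $\gamma=1/\kappa$ when $q\le2$, and at $\gamma=\eps$ when $q\ge2$. For $r=\infty$ it is attained at $\gamma=1$ and $\gamma=\eps$, respectively. This gives the table.

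\section{Conclusion and Future Work}
We have determined, up to logarithmic factors and a constant rescaling of the accuracy, the sample complexity of quasiconvex Lipschitz losses with heavy tails on the unit ball of every separable normed space. The geometry enters only through the fat-shattering dimension of linear predictors. The tails determine how its scales are weighted. On any bounded convex domain, these losses are learnable exactly when $\ell_1$-regression is.

Two questions remain open. The first is whether the logarithmic factors in Theorems~\ref{thm:upper} and \ref{thm:comp} can be removed. The second concerns domains that are not balls. Our lower bound uses the fact that a ball is wide in every subspace, so the sharp rate on a general convex domain should also depend on how far apart the shattering points can be placed.

\end{document}
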